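\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}

\title{A short convergence proof for a non-monotone\\
trust-region method with additional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the main theorem of Kreji\'c, Krklec
Jerinki\'c, Mart\'{\i}nez and Yousefi on ASNTR, a subsampled non-monotone
trust-region method for finite sums. The theorem says that, almost surely, the
true gradient tends to zero along a subsequence of the iterates. Probability
enters our proof through one union bound, whose right-hand side telescopes. One
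deterministic recursion for the trust-region radius then covers both the
mini-batch and the full sample scenario. The argument needs no level sets, no
expectations of the objective function and no estimate of the accuracy of the
subsampled model. As a result, the original moment assumption can be dropped,
and continuous gradients suffice in place of Lipschitz-continuous ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

Training a model on $N$ data points, indexed by $\N=\{1,\ldots,N\}$, commonly
leads to the problem
\begin{equation}\label{eq:problem}
  \min_{w\in\mathbb{R}^n} f(w)\triangleq\frac1N\sum_{i=1}^N f_i(w),
\end{equation}
with smooth and possibly non-convex losses $f_i$. When $N$ is large, $f$ is
replaced by the cheaper average
\begin{equation}\label{eq:sample}
  f_{\mathcal S}(w)\triangleq\frac1{|\mathcal S|}\sum_{i\in\mathcal S}f_i(w)
\end{equation}
over a sample $\mathcal S$ of indices. The Adaptive Subsample Non-monotone
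Trust-Region method (ASNTR) of Kreji\'c, Krklec Jerinki\'c, Mart\'{\i}nez and
Yousefi \cite{ASNTR} computes a trust-region (TR) step from one sample and
tests it on an additional, independent one. If the test fails, the step is
rejected and the first sample is enlarged. A run may use proper subsamples
forever (the \emph{mini-batch scenario}) or eventually use all the data (the
\emph{full sample scenario}).

The main result of \cite{ASNTR}, Theorem~1 there, is that the iterates satisfy
$\liminf_k\|\nabla f(w_k)\|=0$ almost surely. It assumes that the $f_i$ are
bounded from below and twice continuously differentiable with
Lipschitz-continuous gradients, and that $\mathbb{E}(|f(w_{\tilde k})|)<\infty$
for a certain random iteration $\tilde k$. The proof rests on three lemmas. The
first uses an infinite product of probabilities, over a random set of
iterations, to show that in the mini-batch scenario every possible additional
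sample eventually passes the test. The second transfers the test to $f$, and
the third confines the iterates to a random level set. The two scenarios are
then treated separately. Each has its own estimate of the TR ratio, its own
subsequence of accepted steps and its own conditional expectation. The
mini-batch case ends with Markov's inequality and the Borel--Cantelli lemma.

In this work, we reach the same conclusion, for the same algorithm and under
weaker assumptions, from three observations.
\begin{enumerate}
\item A step that would fail the test on $f$ fails it on the additional sample
with probability at least $1/N$. Since the sample size can grow fewer than $N$
times, the expected number of such steps is finite. No other probabilistic
argument is needed.
\item If the gradient stays away from zero, accepted steps eventually lower $f$
by a fixed multiple of the radius, in either scenario. Hence the radii are
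summable.
\item Neither scenario allows this. In the mini-batch scenario the reason is
immediate: the test on $f$ eventually holds at \emph{rejected} trial points as
well, and it demands a decrease that a short step cannot give. The subsampled
model therefore need not be analyzed at all.
\end{enumerate}

\textbf{Literature review.} The test in ASNTR is adapted from the line-search
method of \cite{LSOS}. Additional sampling has also been used in spectral
gradient methods \cite{Spectral}, for constrained problems \cite{IPAS,ASBOX}
and in a multi-objective extension of ASNTR \cite{ASMOP}. The analyses in
\cite{IPAS,ASBOX,ASMOP} retain the product argument, the moment assumption and
the use of Markov's inequality, and we know of no shorter proof of the theorem
than the one in \cite{ASNTR}. Two parts of \cite{ASBOX} are close to our
approach. Theorem~3.3 there joins the two scenarios in one descent inequality,
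for a line search whose step sizes are bounded away from zero. The proof of
Theorem~3.5 there counts sample size increases in expectation to obtain a
complexity bound, assuming that some $f_i$ violates the test at every
iteration. For equal weights, it bounds the probability of an increase from
below by $N^{-D}$, where $D$ is the size of the additional sample.

The tools that we combine are not new. The use of convexity to pass from
sampled tests to $f$ comes from \cite[Lemma~2]{ASNTR}. Averaging over cyclic
shifts is a familiar combinatorial device; see e.g.\ \cite{Katona}. Discarding
finitely many bad iterations and then arguing path by path is an established
technique for adaptive sampling TR methods; see e.g.\ \cite{SCD}. The
contradiction between summable radii and a ratio tending to one is the
classical deterministic TR argument going back to Powell \cite{Powell}; see
also Mor\'e \cite{More}. Our contribution is to reduce both scenarios of ASNTR
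directly to an argument of this kind. No result of these papers is used below
without proof.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced
matrix norm, $P$ for probability, $\mathbb{E}$ for expectation and ``a.s.''\ for
``almost surely''. A sample is a nonempty finite list of indices from $\N$, and
repeated indices are counted with multiplicity in \eqref{eq:sample}. In
particular, $f_\N=f$.

\textbf{Outline of the paper.} Section~\ref{sec:algo} recalls the method.
Section~\ref{sec:conv} contains the proof, which consists of
Lemma~\ref{lem:count} and Theorem~\ref{thm:main}, followed by a short extension
to the whole sequence of gradients. Section~\ref{sec:concl} concludes.

\section{The algorithm}\label{sec:algo}

At iteration $k$, ASNTR holds a point $w_k$, a radius $\delta_k>0$ and a
nonempty subset $\N_k\subseteq\N$ of size $N_k$. Let
$g_k\triangleq\nabla f_{\N_k}(w_k)$. The method forms the model
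$Q_k(p)\triangleq g_k^Tp+\frac12p^TB_kp$, where $B_k$ is any Hessian
approximation with $\|B_k\|\le L$, and computes a step $p_k$ such that
\begin{equation}\label{eq:cauchy}
  \|p_k\|\le\delta_k,\qquad
  Q_k(p_k)\le-\frac c2\,\|g_k\|\min\Big\{\delta_k,\frac{\|g_k\|}{\|B_k\|}\Big\}.
\end{equation}
Here $L>0$ and $c\in(0,1]$ are constants, and the minimum is $\delta_k$ if
$B_k=0$.

The step faces two tests, relaxed by positive summable sequences $\{t_k\}$ and
$\{\tilde t_k\}$. The first uses the non-monotone ratio
\begin{equation}\label{eq:rho}
  \rho_k\triangleq
  \frac{f_{\N_k}(w_k+p_k)-f_{\N_k}(w_k)-t_k\delta_k}{Q_k(p_k)}.
\end{equation}
The denominator can vanish only if $g_k=0$. We then set $\rho_k=0$; the proof
of Theorem~\ref{thm:main} works with any other convention. For the second test,
define for each sample $\mathcal S$
\begin{equation}\label{eq:V}
  V_k(\mathcal S)\triangleq f_{\mathcal S}(w_k+p_k)-f_{\mathcal S}(w_k)
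  +\nu\|\nabla f_{\mathcal S}(w_k)\|^2-\tilde t_k\delta_k .
\end{equation}
If $N_k<N$, an additional sample $\D_k$ is drawn uniformly with replacement.
Precisely, let $\mathcal F_k$ be the $\sigma$-algebra generated by everything
chosen before this draw, including $\N_k$, $p_k$ and the size of $\D_k$. Given
$\mathcal F_k$, the entries of $\D_k$ are independent and uniform on $\N$. We
say that \emph{the control fails} at iteration $k$ if
\[
  N_k<N\quad\text{and}\quad V_k(\D_k)>0 .
\]
The last inequality is the condition $\rho_{\D_k}<\nu$ of \cite{ASNTR} with the
denominator cleared, which is also the form analyzed there.
Algorithm~\ref{alg:asntr} restates \cite[Algorithm~1]{ASNTR} in this notation,
without the optional stopping rule.

\begin{algorithm}[ht]
\caption{ASNTR \cite{ASNTR}}\label{alg:asntr}
\smallskip
Choose $w_0$, $\N_0$, $\{t_k\}$, $\{\tilde t_k\}$, $\delta_0>0$,
$\delta_{\max}>0$, $\epsilon\in[0,\frac12)$, $\nu\in(0,\frac14)$,
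$0<\tau_1\le\frac12<\tau_2<1<\tau_3$ and $0<\eta<\eta_1<\eta_2\le\frac34$.
For $k=0,1,\ldots$:
\begin{enumerate}
\item Compute $p_k$ satisfying \eqref{eq:cauchy} and $\rho_k$ from
\eqref{eq:rho}. If $N_k<N$, draw $\D_k$.
\item If the control fails or $\|g_k\|<\epsilon(N-N_k)/N$, choose $\N_{k+1}$
with $N_{k+1}>N_k$. Otherwise choose $\N_{k+1}$ with $N_{k+1}=N_k$, keeping
$\N_{k+1}=\N_k$ if $\rho_k<\eta$.
\item If $\rho_k\ge\eta$ and the control does not fail, accept the step:
$w_{k+1}=w_k+p_k$. Otherwise set $w_{k+1}=w_k$.
\item Set
\[
  \delta_{k+1}=
  \begin{cases}
    \tau_1\delta_k & \text{if }\rho_k<\eta_1,\\
    \min\{\tau_3\delta_k,\delta_{\max}\}
      & \text{if }\rho_k>\eta_2\text{ and }\|p_k\|\ge\tau_2\delta_k,\\
    \delta_k & \text{otherwise.}
  \end{cases}
\]
\end{enumerate}
\end{algorithm}

By Step~2, the integers $N_k\le N$ never decrease, and they increase whenever
the control fails. By Step~4, we always have $\delta_{k+1}\le\tau_3\delta_k$
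and $\delta_k\le\bar\delta\triangleq\max\{\delta_0,\delta_{\max}\}$.

\section{Convergence analysis}\label{sec:conv}

We need only the following part of the hypotheses of \cite[Theorem~1]{ASNTR}.

\begin{assumption}\label{ass}
Each $f_i$ is continuously differentiable, and $f$ is bounded from below.
\end{assumption}

We begin by counting the subsampled iterations at which the trial point would
fail the second test if it were applied to $f$ itself.

\begin{lemma}\label{lem:count}
The events $E_k\triangleq\{N_k<N,\ V_k(\N)>0\}$ satisfy
$\sum_{k\ge0}P(E_k)\le N^2$. In particular, a.s.\ only finitely many of them
occur.
\end{lemma}

\begin{proof}
When $N_k<N$, let $\D_k+s$ be the sample obtained by adding $s$, modulo $N$, to
every entry of $\D_k$. As $s$ runs from $1$ to $N$, each entry runs through
$\N$, so $f=\frac1N\sum_{s=1}^N f_{\D_k+s}$. Since $\|\cdot\|^2$ is convex,
\[
  V_k(\N)\le\frac1N\sum_{s=1}^N V_k(\D_k+s).
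\]
Thus, on $E_k$, we have $V_k(\D_k+s)>0$ for some $s$. Given $\mathcal F_k$, the
size $N_k$ and the function $V_k$ are fixed, and each $\D_k+s$ has the same
distribution as $\D_k$. The union bound and Step~2 give
\[
  P(E_k)\le N\,P\big(N_k<N,\ V_k(\D_k)>0\big)\le N\,\mathbb{E}(N_{k+1}-N_k).
\]
Summed over $k$, the right-hand side telescopes to at most $N^2$. The number of
events $E_k$ that occur therefore has finite mean, and so it is a.s.\ finite.
\end{proof}

The rest of the argument is deterministic.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the iterates of ASNTR satisfy
\[
  \liminf_{k\to\infty}\|\nabla f(w_k)\|=0\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:count}, it suffices to consider a sample path on which only
finitely many $E_k$ occur. Suppose that, on this path,
$\|\nabla f(w_k)\|\ge\gamma>0$ for all large $k$. Put
\[
  \Delta_k\triangleq f(w_k)-f(w_k+p_k),\qquad
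  \kappa\triangleq\frac{c\gamma}2\min\Big\{1,\frac{\gamma}{L\bar\delta}\Big\}.
\]
The size $N_k$ is eventually constant. From then on the control never fails, so
a step is accepted exactly when $\rho_k\ge\eta$. If the final size is less than
$N$, then $V_k(\N)\le0$ for all large $k$, and hence
\begin{equation}\label{eq:MB}
  \Delta_k+\tilde t_k\delta_k\ge\nu\gamma^2. \tag{MB}
\end{equation}
If the final size is $N$, then $f_{\N_k}=f$ for all large $k$, and
\eqref{eq:cauchy} and \eqref{eq:rho} give
\begin{equation}\label{eq:FS}
  -Q_k(p_k)\ge\kappa\delta_k,\qquad
  \Delta_k+t_k\delta_k=-\rho_k\,Q_k(p_k). \tag{FS}
\end{equation}

\emph{The radii are summable.} At an accepted step, $\Delta_k/\delta_k$ is at
least $\nu\gamma^2/\bar\delta-\tilde t_k$ in case \eqref{eq:MB}, and at least
$\eta\kappa-t_k$ in case \eqref{eq:FS}. Let
$a\triangleq\frac12\min\{\nu\gamma^2/\bar\delta,\ \eta\kappa\}$. Since
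$t_k,\tilde t_k\to0$, there is $k_0$ such that, for $k\ge k_0$,
\begin{equation}\label{eq:decrease}
  \rho_k\ge\eta\quad\Longrightarrow\quad f(w_k)-f(w_{k+1})\ge a\delta_k .
\end{equation}
If instead $\rho_k<\eta$, then $w_{k+1}=w_k$ and $\delta_{k+1}=\tau_1\delta_k$.
As $\delta_{k+1}\le\tau_3\delta_k$ always holds, either way
\begin{equation}\label{eq:recursion}
  \delta_{k+1}\le\tau_1\delta_k+\frac{\tau_3}{a}\big(f(w_k)-f(w_{k+1})\big),
  \qquad k\ge k_0 .
\end{equation}
Summing from $k_0$ to any $m\ge k_0$ yields
\[
  (1-\tau_1)\sum_{k=k_0}^m\delta_k
  \le\delta_{k_0}+\frac{\tau_3}{a}\big(f(w_{k_0})-\inf f\big).
\]
So $\sum_k\delta_k<\infty$. Because $\|w_{k+1}-w_k\|\le\|p_k\|\le\delta_k$, the
points $w_k$ and $w_k+p_k$ converge to a common limit.

\emph{This is impossible.} In case \eqref{eq:MB}, the left-hand side tends to
zero by continuity of $f$, whereas $\nu\gamma^2>0$. In case \eqref{eq:FS}, the
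mean value theorem gives $\Delta_k=-\nabla f(\xi_k)^Tp_k$ for some $\xi_k$ on
the segment from $w_k$ to $w_k+p_k$. By continuity of $\nabla f$ at the common
limit,
\[
  |\rho_k-1|=\frac{|\Delta_k+Q_k(p_k)+t_k\delta_k|}{-Q_k(p_k)}
  \le\frac{\|\nabla f(\xi_k)-\nabla f(w_k)\|+L\delta_k/2+t_k}{\kappa}
  \longrightarrow0 .
\]
Hence $\rho_k\ge\eta_1$, and so
$\delta_{k+1}\ge\min\{\delta_k,\delta_{\max}\}$, for all large $k$. This
contradicts $\delta_k\to0$.
\end{proof}

This proves \cite[Theorem~1]{ASNTR} for every admissible choice of parameters.
That includes $\epsilon=0$, which the algorithm permits, although the original
proof uses $\epsilon>0$ to keep $\|g_k\|$ away from zero. Indeed, we used
neither the test on $\|g_k\|$ nor the rule that keeps $\N_k$ after a rejection.
From the sequences $\{t_k\}$ and $\{\tilde t_k\}$ we needed only convergence to
zero. From the conditional distribution of $\D_k$ we needed only invariance
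under cyclic shifts, which also holds for uniform sampling without replacement.

We close with a by-product. If $\nabla f$ is uniformly continuous, as it is
under the hypotheses of \cite{ASNTR}, then a classical argument of Thomas
\cite{Thomas} (see also \cite{More}) turns the lower limit into a limit. Here
the summability of $\{t_k\}$ and $\{\tilde t_k\}$ is used.

\begin{theorem}\label{thm:lim}
If Assumption~\ref{ass} holds and $\nabla f$ is uniformly continuous, then
$\|\nabla f(w_k)\|\to0$ a.s.
\end{theorem}

\begin{proof}
Fix again a path on which only finitely many $E_k$ occur. For large $k$, an
accepted step has either $V_k(\N)\le0$, or $N_k=N$ and $\rho_k>0$. Therefore
$f(w_{k+1})\le f(w_k)+\bar\delta(t_k+\tilde t_k)$ for all large $k$. The
sequence $f(w_k)+\bar\delta\sum_{j\ge k}(t_j+\tilde t_j)$ is thus eventually
nonincreasing and bounded from below, so $f(w_k)$ converges.

Let $\gamma>0$ and define $a$ as above. The derivation of \eqref{eq:decrease}
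uses the lower bound on the gradient only at the iteration in question. Since
rejected steps do not move the iterate,
\[
  a\|w_{j+1}-w_j\|\le f(w_j)-f(w_{j+1})
  \quad\text{for all large $j$ with }\|\nabla f(w_j)\|\ge\gamma .
\]
By the proof of Theorem~\ref{thm:main}, for every $k$ there is a first index
$m(k)\ge k$ with $\|\nabla f(w_{m(k)})\|<\gamma$. For large $k$, summing over
$k\le j<m(k)$ gives
\[
  a\|w_{m(k)}-w_k\|\le f(w_k)-f(w_{m(k)}),
\]
and the right-hand side tends to zero. Uniform continuity now yields
$\limsup_k\|\nabla f(w_k)\|\le\gamma$, and $\gamma$ was arbitrary.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have derived the almost sure convergence theorem for ASNTR from the counting
bound of Lemma~\ref{lem:count} and the radius recursion \eqref{eq:recursion}.
The level-set lemma, the conditioning on scenarios, Markov's inequality and the
ratio estimate for the subsampled model are not needed. Neither are the moment
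assumption, second derivatives or Lipschitz continuity of the gradients. Under
the original smoothness assumptions, the whole sequence of gradients tends to
zero almost surely. Since Lemma~\ref{lem:count} does not depend on how the
trial step is computed, it may also shorten the analysis of other methods with
additional sampling.

\begin{thebibliography}{99}

\bibitem{ASNTR}
Kreji\'c, N., Krklec Jerinki\'c, N., Mart\'{\i}nez, \'A., Yousefi, M.:
A non-monotone trust-region method with noisy oracles and additional sampling.
Comput. Optim. Appl. \textbf{89}, 247--278 (2024). Results are numbered as in
arXiv:2307.10038.

\bibitem{LSOS}
di Serafino, D., Kreji\'c, N., Krklec Jerinki\'c, N., Viola, M.:
LSOS: Line-search second-order stochastic optimization methods for nonconvex
finite sums. Math. Comp. \textbf{92}, 1273--1299 (2023).

\bibitem{Spectral}
Krklec Jerinki\'c, N., Ruggiero, V., Trombini, I.:
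Spectral stochastic gradient method with additional sampling for finite and
infinite sums. Comput. Optim. Appl. \textbf{91}, 717--758 (2025).

\bibitem{IPAS}
Kreji\'c, N., Krklec Jerinki\'c, N., Rapaji\'c, S., Rute\v{s}i\'c, L.:
IPAS: An adaptive sample size method for weighted finite sum problems with
linear equality constraints. arXiv:2504.19629 (2025).

\bibitem{ASBOX}
Kreji\'c, N., Krklec Jerinki\'c, N., Ostoji\'c, T., Vu\v{c}i\'cevi\'c, N.:
AS-BOX: Additional sampling method for weighted sum problems with box
constraints. arXiv:2509.00547 (2025).

\bibitem{ASMOP}
Krklec Jerinki\'c, N., Rute\v{s}i\'c, L., Trombini, I.:
ASMOP: Additional sampling stochastic trust region method for multi-objective
problems. arXiv:2506.10976 (2025).

\bibitem{Katona}
Katona, G.O.H.: A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem.
J. Combin. Theory Ser. B \textbf{13}, 183--184 (1972).

\bibitem{SCD}
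Shashaani, S., Cartis, C., Dzahini, K.J.:
Sample complexity and scalability of adaptive-sampling trust-region methods for
zeroth-order stochastic optimization, Part~II: a new pathwise analysis with
randomized subspaces. arXiv:2611.18174 (2026).

\bibitem{Powell}
Powell, M.J.D.: Convergence properties of a class of minimization algorithms.
In: Mangasarian, O.L., Meyer, R.R., Robinson, S.M. (eds.) Nonlinear
Programming 2, pp. 1--27. Academic Press, New York (1975).

\bibitem{More}
Mor\'e, J.J.: Recent developments in algorithms and software for trust region
methods. In: Bachem, A., Gr\"otschel, M., Korte, B. (eds.) Mathematical
Programming: The State of the Art, pp. 258--287. Springer, Berlin (1983).

\bibitem{Thomas}
Thomas, S.W.: Sequential estimation techniques for quasi-Newton algorithms.
Ph.D. thesis, Cornell University (1975).

\end{thebibliography}

\end{document}
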